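# Polynomial Bounds on Neural Complexity for Representing Piecewise Linear Functions under Spectral Norm Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a neural network is commonly certified by the product of the spectral norms of its weight matrices. Networks certified in this way were recently shown to approximate every 1-Lipschitz function on a compact set. However, the standard exact constructions for continuous piecewise linear (CPWL) functions can overestimate the Lipschitz constant by a factor that grows with the number of pieces. This leaves open whether a network can be exact, small, and tightly certified at the same time. We prove that it can. Every CPWL function $p\colon\mathbb R^n\to\mathbb R$ with $q$ convex pieces is computed exactly, on all of $\mathbb R^n$, by a MaxMin network with $(q/\varepsilon)^{O(1)}$ hidden neurons whose product of spectral norms is at most $(1+\varepsilon)\operatorname{Lip}(p)$. The size bound depends neither on the input dimension nor on the coefficients or shapes of the pieces. The factor $1+\varepsilon$ cannot be replaced by $1$, even for three pieces in the plane.

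## 1 Introduction

Spectral norm constraints are a standard tool for stabilizing generative models (Miyato et al., 2018) and certifying robustness (Tsuzuku et al., 2018). With a 1-Lipschitz activation, the product of the spectral norms of the layers bounds the Lipschitz constant of a network. The bound is easy to enforce, but it depends on how a function is represented and can be very loose.

Anil et al. (2019) proved that networks with the MaxMin activation approximate all 1-Lipschitz functions under constraints based on the $\infty$-norm. Their construction stacks many affine functions in one layer. They noted that stacking increases the spectral norm, and they asked whether universality holds for that norm too. Goujon (2026) and Murari et al. (2026) have now established universality under spectral norm constraints, in the sense of uniform approximation on compact sets.

Universality does not determine what the constraint costs for a given function. Without constraints, a CPWL function with $q$ pieces has an exact representation with $O(q^2)$ neurons in every dimension (Chen et al., 2022). We ask whether a polynomial bound survives when the product of spectral norms must nearly equal the true Lipschitz constant, and we prove that it does.

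### 1.1 Key results and contributions

**Polynomial bounds with a nearly tight certificate.** A product within a factor $1+\varepsilon$ of the Lipschitz constant is attained with $(q/\varepsilon)^{O(1)}$ hidden neurons. To our knowledge, no polynomial bound valid in all dimensions was known even with an arbitrary absolute constant in place of $1+\varepsilon$.

**Exactness on the whole space.** The network equals the target at every real input, including inputs arbitrarily close to points where many pieces meet. The bound contains no accuracy parameter, domain radius, or condition number.

**Nearly optimal certified robustness.** Two classes that are unions of $q$ convex sets can be separated by a network of polynomial size whose certified radius is arbitrarily close to the best possible.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and use $\mathbb I[\cdot]$ for indicators. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. A contraction is a linear map of norm at most one. Lipschitz constants refer to the Euclidean norm, and absolute values of vectors are taken entrywise.

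**Definition 1.** A function $p\colon\mathbb R^n\to\mathbb R$ is CPWL with $q$ pieces if $\mathbb R^n$ is the union of $q$ closed convex sets on each of which $p$ is affine.

Pieces with empty interior can be discarded. The distinct affine maps $f_1,\dots,f_k$ on the remaining pieces $\mathcal X_i$ are the *linear components* of $p$. They satisfy $k\le q$ and $\|\nabla f_j\|\le\operatorname{Lip}(p)$. We use the max-min representation (Tarela and Martínez, 1999, Theorem 4.2; Ovchinnikov, 2002) in the form with one minimum per piece, as in Chen et al. (2022):

$$p=\max_{i\in[q]}\min_{j\in\mathcal A_i}f_j,\qquad \mathcal A_i=\{j: f_j\ge p\text{ on }\mathcal X_i\}.\tag{1}$$

**Definition 2.** The MaxMin activation splits its input into pairs and maps each pair $(a,b)$ to $(\max(a,b),\min(a,b))$. A MaxMin network alternates affine maps $x\mapsto W_ix+b_i$ with this activation. Its number of hidden neurons is the total dimension of its activation layers. Its *spectral product* is $\prod_i\|W_i\|$.

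The spectral product is never smaller than the Lipschitz constant.

## 3 Upper bounds on neural complexity under spectral norm constraints

### 3.1 Upper bounds in prior work

Chen et al. (2022) obtained exact ReLU representations with $O(kq)$ hidden neurons and no norm constraint. Exact representations are also known for sorting networks under constraints based on the $\infty$-norm (Tanielian et al., 2021), and for residual networks with an unconstrained first layer or blockwise constraints (Murari et al., 2025). None of these results makes the spectral product close to the Lipschitz constant. The density theorems of Goujon (2026) and Murari et al. (2026) do constrain the spectral product, and they cover vector-valued maps, but they concern approximation.

### 3.2 New upper bounds

In the following statements, $C_\star$ is an absolute constant and $0<\varepsilon\le1/2$.

**Theorem 1.** *Every CPWL function $p\colon\mathbb R^n\to\mathbb R$ with $q$ pieces is computed exactly on $\mathbb R^n$ by a MaxMin network with at most $(q/\varepsilon)^{2C_\star}$ hidden neurons and spectral product at most $(1+\varepsilon)\operatorname{Lip}(p)$.*

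Theorem 1 follows from (1), the inequality $k\le q$, and the next theorem. The latter also covers functions with a short max-min representation and exponentially many pieces.

**Theorem 2.** *Let $f_1,\dots,f_k$ be affine functions on $\mathbb R^n$, and let $\mathcal A_1,\dots,\mathcal A_q\subseteq[k]$ be nonempty. Then $\max_i\min_{j\in\mathcal A_i}f_j$ is computed exactly on $\mathbb R^n$ by a MaxMin network with at most $(kq/\varepsilon)^{C_\star}$ hidden neurons and spectral product at most $(1+\varepsilon)\max_j\|\nabla f_j\|$.*

The proof is in Appendix B.1. Dividing the network by $1+\varepsilon$ gives the following consequence.

**Corollary 1.** *Let two classes in $\mathbb R^n$ each be a union of $q$ nonempty convex sets, and let the distance between the classes be $2\gamma>0$. There is a MaxMin network with $(q/\varepsilon)^{O(1)}$ hidden neurons and spectral product at most one that is at least $\gamma/(1+\varepsilon)$ on the first class and at most $-\gamma/(1+\varepsilon)$ on the second.*

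Indeed, the separation theorem gives affine functions $f_{ij}$ with unit gradient that are at least $\gamma$ on the $i$-th set of the first class and at most $-\gamma$ on the $j$-th set of the second. Apply Theorem 2 to $\max_i\min_jf_{ij}$. No classifier is robust on both classes at a radius above $\gamma$.

### 3.3 Limitations

The exponent $C_\star$ is large, and we have not optimized it. The theorems concern scalar outputs, and treating $m$ outputs separately loses a factor $\sqrt m$. They do not address training. Some loss in the spectral product is unavoidable, as the following elementary example shows (Appendix B.2).

**Proposition 1.** *The 1-Lipschitz function $\max\{x_1,\,x_2,\,-(3x_1+4x_2)/5\}$ is not computed on $\mathbb R^2$ by any MaxMin network with spectral product at most one.*

## 4 Two uses of the max-min representation

### 4.1 Direct evaluation

A network that evaluates (1) directly places up to $kq$ gradients in its first layer, so its spectral product is bounded only by $\sqrt{kq}\operatorname{Lip}(p)$. We also use (1) in a second way. For any inputs $x,x'$, it identifies a component with $f_j(x)\ge p(x)$ and $f_j(x')\le p(x')$. This component witnesses the inequality $p(x)-p(x')\le\operatorname{Lip}(p)\|x-x'\|$. As in the game of Karchmer and Wigderson (1990), $x$ selects a minimum and $x'$ selects a term in it. The pairs therefore split into $kq$ product sets with one witness each.

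### 4.2 Proof sketch

We turn these witnesses into an identity that expresses $(1+\varepsilon)\|x-x'\|^2-(p(x)-p(x'))^2$, for 1-Lipschitz $p$, as a sum of squares and of distances lost by absolute values. The identity resembles the quadratic constraints of Fazlyab et al. (2019) and the nonnegative factorizations of Yannakakis (1991).

The identity yields a network (Lemma 4). The network computes the arguments of the absolute values once, at a small scale, and reuses them on many small copies of the input. This reuse of a catalyst comes from quantum query algorithms (Belovs and Yolcu, 2023; Belovs et al., 2024).

The main difficulty is to keep the identity exact and short near points where many pieces meet. We split an input into at most $k$ vectors of rapidly decreasing size (Lemma 8), in the spirit of Frank and Tardos (1987). Each vector involves polynomially many binary scales, and we use a separate witness at each scale (Lemmas 6 and 7). Repeated folding is used as in Ben-Tal and Nemirovski (2001).

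This construction fails near certain thresholds. We repeat it with shifted thresholds and take a trimmed mean, a variant of the median construction of Lu et al. (2021) that costs almost nothing in spectral norm.

## 5 Broader impact

For targets with few pieces, a nearly tight spectral certificate costs only a polynomial increase in size. Our networks consist of linear maps and absolute values of single coordinates. The results therefore also hold for deep spline networks (Neumayer et al., 2023), and for the residual blocks $x\mapsto x-2W^{\mathsf T}\max(Wx,0)$ with $\|W\|\le1$, interleaved with linear maps.

## A Lemmas

We assume that $\max_j\|\nabla f_j\|=1$ and that $\varepsilon\le1/32$ is a power of two. Put $d=2k$, and let $F$ be the least power of two with $F\ge k/\varepsilon^2$.

**Constants.** Let $N=C_0kq/\varepsilon$, and let $B$ be a power of two in $[N^b,2N^b)$. The symbol $\Lambda$ stands for a bound $N^c$, where the absolute constant $c$ may change from line to line but **does not depend on $b$**. We choose the absolute constant $b$ sufficiently large compared with all these exponents. We then choose the absolute constant $C_0$ so that $\log_2B\le N$ and $2^N$ exceeds every fixed power of $B$ that occurs.

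**Lemma 1.** *There are vectors $a_j=(\hat a_j,\varepsilon \mathbf e_j)\in F^{-1}\mathbb Z^d$ with $\|a_j\|\le1-\varepsilon$, where $\mathbf e_j$ is a standard basis vector of $\mathbb R^k$, and a $(1+\varepsilon)$-Lipschitz affine map $\Phi\colon\mathbb R^n\to\mathbb R^d$ such that $a_j\cdot\Phi=(1-3\varepsilon)f_j$ for all $j$.*

It therefore suffices to represent $P(x)=\max_i\min_{j\in\mathcal A_i}a_j\cdot x$ on $\mathbb R^d$. For $\xi=(\xi_1,\dots,\xi_d,\xi_0)$, define

$$Q(\xi)=\sum_{i=1}^d\xi_i^2-\xi_0^2,\qquad y_j(\xi)=\sum_{i=1}^da_{ji}\xi_i-\xi_0.$$

If $y_j(\xi)=0$ for some $j$, then $Q(\xi)\ge\varepsilon\|\xi\|^2/2$.

**Definition 3.** A *fold* replaces one coordinate by its absolute value. A *fold circuit* is a composition of linear maps and folds. Its *norm* is the product of the norms of its linear maps. Its *size* is the maximum of its number of folds and its largest dimension.

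**Definition 4.** A *feature* on $\Omega\subseteq\mathbb R^d$ is a function on $\Omega$ computed from linear forms by $N^{O(1)}$ linear combinations and absolute values, with reuse of intermediate results, and having weight $N^{O(1)}$. The *weight* of a computation is defined by

$$\omega(\ell\cdot x)=\|\ell\|,\qquad\omega\Big(\sum_ic_ig_i\Big)=\sum_i|c_i|\,\omega(g_i),\qquad\omega(|g|)=\omega(g).$$

The weight is a path norm (Neyshabur et al., 2015). Positive and negative parts $g^\pm$ do not increase it. The maximum and minimum of $g,h$ have weight at most $\omega(g)+\omega(h)$.

**Lemma 2.** *A vector of $N^{O(1)}$ features $g_i$ is computed on $\Omega$ by a fold circuit of size $N^{O(1)}$ and norm at most $(\sum_i\omega(g_i)^2)^{1/2}$.*

A *kernel* is a function of two points. A prime denotes evaluation at the second point, and $\Delta g=g-g'$.

**Definition 5.** We write $\Gamma\succeq0$ on $\Omega$ if

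$$\Gamma=\|\Delta\alpha\|^2-\|\Delta|\alpha|\|^2+\|\Delta\psi\|^2\quad\text{on }\Omega\times\Omega,$$

where $\alpha$ is a vector of $N^{O(1)}$ features and $\psi$ is any map into a Euclidean space. We write $\Gamma_1\succeq\Gamma_2$ if $\Gamma_1-\Gamma_2\succeq0$.

**Lemma 3.** *Let $g,h,u$ be features on $\Omega$.*

*(a) If $g,h\ge0$ and $gh=0$, then $-\Delta g\Delta h\succeq0$.*

*(b) $\pm\Delta g\Delta h\succeq-\omega(g)\omega(h)\|\Delta x\|^2$.*

*(c) If $|h|\le u$ and $gu=0$, then $\pm\Delta g\Delta h\succeq-\omega(g)\omega(u)\|\Delta x\|^2$.*

**Lemma 4.** *Suppose that $0\in\Omega$ and $(1+\varepsilon)\|\Delta x\|^2\succeq(\Delta P)^2$ on $\Omega$. Then a fold circuit of size $N^{O(1)}$ and norm at most $\sqrt{1+2\varepsilon}$ agrees with $P$ on $\Omega$.*

A bit $\beta\colon\Omega\to\{0,1\}$ is *available at height $\eta$ with weight $\omega_0$* if $\eta\ge0$ and both $\eta\beta$ and $\eta(1-\beta)$ are features of weight at most $\omega_0$. All Boolean circuits below have fan-in two and size $N^{O(1)}$.

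**Lemma 5.** *Suppose that a Boolean circuit of depth $D$ computes a signed binary number $\nu$ with $|\nu|\le\lambda$ from bits available at height $\eta$ with weight $\omega_0$. If $g$ is a feature with $|g|\le\rho\eta$, then $\nu g$ can be computed in $N^{O(1)}$ steps with weight at most $4\lambda(\omega(g)+\rho2^D\omega_0)$.*

The next two lemmas use integers $\Lambda_1,L,M\le\Lambda$, with $L\ge N$ and $M$ odd, and a shift $\vartheta\in[1,2)$. These are chosen in Appendix B.10. Put

$$\sigma_m=B^{2-m},\qquad T=(L+8)N,\qquad R(w)=\sqrt{2Q(w)/\varepsilon}.$$

A number $u$ is *generic at scale $\sigma$* if $\operatorname{dist}(u+\vartheta,\sigma\mathbb Z)\ge\sigma/(4M)$.

The *$y$-coordinates* of $w\in\mathbb R^{d+1}$ are $w_1,\dots,w_k,w_0,y_1(w),\dots,y_k(w)$, and $\|w\|_y$ is their largest absolute value. This change of coordinates and its inverse are dyadic and have norm at most $\Lambda$.

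**Definition 6.** A pair $(w,c)\in\mathbb R^{d+1}\times\{-1,0,1\}^k$ is *admissible* if the following hold.

1. $1/(2\Lambda_1)\le\|w\|_y\le1$.
2. If $c_j=0$, then $y_j(w)=0$ or $|y_j(w)|\ge2^{-L}$.
3. Put $c_j^*=c_j$ if $c_j\ne0$, and $c_j^*=\operatorname{sign}y_j(w)$ otherwise. Then $\max_i\min_{j\in\mathcal A_i}c_j^*=0$.
4. For $\xi=w/R(w)$, all numbers $\xi_i$ and $\xi_i-a_{ji}\xi_0$ are generic at scales $\sigma_2,\dots,\sigma_{L+7}$.
5. The $y$-coordinates of $w$ are generic at scales $1,2^{-1},\dots,2^{-T}$.

A pair is *nearby* if it arises from an admissible pair by changing the $y$-coordinates by at most $2^{1-T}$, keeping $c$ fixed and keeping $y_j=0$ whenever $c_j^*=0$.

Condition 3 implies that some $y_j(w)$ vanishes, so $\|w\|\le R(w)\le\Lambda$. Nearby pairs satisfy conditions 1–4 with the numerical bounds relaxed by a factor of two.

**Definition 7.** A function $\varphi$ on nearby pairs is *$\lambda$-regular* if $|\varphi|\le\lambda$ and there is a Boolean circuit with the following properties. Its depth is $O(\log N)$, with a constant independent of $b$. It takes $c$ and the $y$-coordinates of a point $\tilde w$ with $T$ binary places, and it outputs a binary number $\varphi^*(\tilde w,c)$.

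- If $(w,c)$ is admissible, $0\le t\le T$, and $\|\tilde w-w\|_y\le2^{1-t}$, then $|\varphi^*(\tilde w,c)-\varphi(w,c)|\le\lambda2^{-t}$.
- At nearby pairs, $|\varphi^*-\varphi|\le2^{-T-N}$, and $\varphi^*=0$ where $\varphi=0$.

For $s\ge0$ and $l\in\{-1,0,1\}$, let $o_{jl}=s\,\mathbb I[c_j=l]$ and $v=(w,o)$. Then

$$ss'\,\mathbb I[c_j\ne c_j']=-\sum_{l<l'}\Delta o_{jl}\Delta o_{jl'}.\tag{2}$$

**Lemma 6.** *There are a number $C\le B^{O(1)}$ and dyadic matrices $V_\pm$ with $O(\log B)$-bit entries such that*

$$\widetilde Q(v):=Q(w)-C\sum_j\sum_{l<l'}o_{jl}o_{jl'}=\|V_+v\|^2-\|V_-v\|^2.$$

*Moreover, there are a contraction $U$ and vector-valued functions $e,\alpha$ such that, at every nearby pair and with $s=1$,*

$$U(V_+v,\,e,\,|\alpha|)=(V_-v,\,\alpha).\tag{3}$$

*The function $e$ has at most $\Lambda$ entries, each $\Lambda B^{-1/2}$-regular. The function $\alpha$ has $B^{O(1)}$ entries, each $B^{O(1)}$-regular, whose nonzero values have magnitude at least $\sigma_{L+7}$.*

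**Lemma 7.** *Let $s\ge0$ and the entries of $w$ and $o$ be features on $\Omega$ of weight at most $\Lambda$. Suppose that at each point either $s=0$ and $w=0$, or $(w/s,c)$ is admissible. Then $\widetilde Q(\Delta v)\succeq-(\Lambda/B)\|\Delta x\|^2$ on $\Omega$.*

**Lemma 8.** *There is a list of $N^{O(1)}$ sets $\Omega\ni0$ such that $(1+\varepsilon)\|\Delta x\|^2\succeq(\Delta P)^2$ on each set, and every $x\in\mathbb R^d$ belongs to at least a $1-\varepsilon$ fraction of the sets.*

## B Proofs

### B.1 Proof of Theorem 2

The constant case is trivial, so we may use the normalization of Appendix A. Lemmas 8 and 4 give $K=N^{O(1)}$ fold circuits, each of norm at most $\sqrt{1+2\varepsilon}$. For every $x$, at most $\varepsilon K$ of them disagree with $P(x)$.

Map $x$ isometrically to $K$ copies of $x/\sqrt K$ and run the circuits side by side. By positive homogeneity, all but at most $\varepsilon K$ outputs equal $P(x)/\sqrt K$. Sort the outputs using $O(K^2)$ comparisons. Each comparison is a fold between orthogonal maps, because

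$$\operatorname{MaxMin}\Big(\frac{a+b}{\sqrt2},\frac{a-b}{\sqrt2}\Big)=\Big(\frac{a+|b|}{\sqrt2},\frac{a-|b|}{\sqrt2}\Big).\tag{4}$$

Discard the $\lfloor\varepsilon K\rfloor$ largest and the $\lfloor\varepsilon K\rfloor$ smallest outputs. Every remaining output equals $P(x)/\sqrt K$. Their mean times $\sqrt K$ is exactly $P(x)$, and this readout has norm at most $(1-2\varepsilon)^{-1/2}$.

Identity (4) also implements each fold by a MaxMin layer, as observed by Anil et al. (2019). The coordinates to be preserved go in the positions $a$, and unused positions are zero. Composing with $\Phi$ and dividing by $1-3\varepsilon$ gives the target with $N^{O(1)}$ hidden neurons. The spectral product is at most

$$\frac{1+\varepsilon}{1-3\varepsilon}\sqrt{\frac{1+2\varepsilon}{1-2\varepsilon}}\le1+16\varepsilon.$$

Rescaling $\varepsilon$ completes the proof. ∎

### B.2 Proof of Proposition 1

Suppose that such a network exists, and rescale it so that every weight matrix is a contraction. Let $g_1,g_2,g_3$ be the three unit gradients. If a segment lies in piece $j$ and is parallel to $g_j$, then every layer must preserve the distance between its endpoints.

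Take the first MaxMin pair whose input difference attains both signs. All earlier layers are affine, so this difference vanishes on a line. The pair strictly shortens the distance between points on opposite sides of that line. Hence the line is parallel to $g_j$ whenever it meets the interior of piece $j$.

The pieces are sectors of angle less than $\pi$, and no two gradients are parallel. The line therefore meets the interior of exactly one piece $j$. Far in direction $-g_j$ it leaves that piece, so it must follow the boundary between the other two pieces $l,l'$. This forces $g_j\cdot g_l=g_j\cdot g_{l'}$. The three inner products are $0$, $-3/5$, and $-4/5$, which gives a contradiction. ∎

### B.3 Proof of Lemma 1

Write $\nabla f_j=\Pi^{\mathsf T}g_j$, where $\Pi\colon\mathbb R^n\to\mathbb R^k$ is a contraction and $\|g_j\|\le1$. Round $(1-3\varepsilon)g_j$ to $\hat a_j\in F^{-1}\mathbb Z^k$ with error at most $\varepsilon^2/\sqrt k$. Then $\|a_j\|\le1-\varepsilon$.

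Let $\Phi(x)$ consist of $\Pi x$ and the $k$ numbers $((1-3\varepsilon)f_j(x)-\hat a_j\cdot\Pi x)/\varepsilon$. The linear part of the second block has norm at most $\varepsilon$. ∎

### B.4 Proof of Lemma 2

Divide each intermediate result $g$ by its weight and call the quotient $\hat g$. We claim that for all $\pi_g\ge0$ with sum at most one, a fold circuit of norm at most one computes $(\sqrt{\pi_g}\,\hat g)_g$. This is clear when there are only linear forms.

The last result is $\sum_i\pm\lambda_i\hat g_i$ or its absolute value, where the $\lambda_i$ are convex weights. Apply the induction hypothesis with masses $\pi_{g_i}+\pi_g\lambda_i$. Split off the coordinates $\sqrt{\pi_g\lambda_i}\,\hat g_i$ isometrically. Combine them using the unit vector $(\pm\sqrt{\lambda_i})_i$, and fold if required. This proves the claim. The lemma follows by taking masses proportional to the squared weights of the desired features. ∎

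### B.5 Proof of Lemma 3

For (a), take $\alpha=(g-h)/2$, so that $|\alpha|=(g+h)/2$.

For (b), consider the circuit of Lemma 2 for a feature $f$ of weight at most one. Each contraction decreases the squared distance between two states by a positive semidefinite quadratic form in their difference. Each fold decreases it by $(\Delta\alpha)^2-(\Delta|\alpha|)^2$ for a feature $\alpha$. Thus $\|\Delta x\|^2\succeq(\Delta f)^2$. Now normalize $g,h$ to weight one and use $4\Delta g\Delta h=(\Delta(g+h))^2-(\Delta(g-h))^2$.

For (c), apply (a) and (b) to

$$\Delta g\Delta h=-\Delta g^+\Delta(u-h)-\Delta g^-\Delta(u+h)+\Delta|g|\,\Delta u.$$

Replacing $h$ by $-h$ gives the other sign. ∎

### B.6 Proof of Lemma 4

Take $\alpha,\psi$ from Definition 5, with $\psi(0)=0$. The families $(\sqrt{1+\varepsilon}\,x,|\alpha|)$ and $(P,\alpha,\psi)$ have the same pairwise distances on $\Omega$, and both vanish at zero. They therefore have the same Gram matrix. Hence a contraction $U$ satisfies $U(\sqrt{1+\varepsilon}\,x,|\alpha|)=(P,\alpha)$ on $\Omega$.

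By Lemma 2, a circuit of norm $\lambda=N^{O(1)}$ computes $|\alpha|$. Let $K=1+\lceil\lambda^2/\varepsilon\rceil$. A circuit of norm at most $\sqrt{1+2\varepsilon}$ produces $K$ copies of $\sqrt{(1+\varepsilon)/K}\,x$ and one block $|\alpha|/\sqrt K$.

Apply $U$ to the first copy together with this block. The result is $(P,\alpha)/\sqrt K$, and folding restores the block. Repeat with every copy. A unit vector then combines the $K$ values $P/\sqrt K$ into $P$. ∎

### B.7 Proof of Lemma 5

Maintain $\eta\beta$ and $\eta(1-\beta)$ for each gate $\beta$, using minima and maxima. The weight at most doubles per level. For an output bit,

$$\beta g=\tfrac12\big(|g+\rho\eta\beta|-|g-\rho\eta\beta|\big).$$

Sum these expressions over the binary expansions of $\nu^+$ and $\nu^-$. The place values that can occur sum to at most $2\lambda$ in each expansion. ∎

### B.8 Proof of Lemma 6

We first work with the normalized points $\xi=w/R(w)$. They satisfy $\|\xi\|\le1$ and $Q(\xi)=\varepsilon/2$.

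**Digits.** The digit of $\xi_i$ at level $m$ is $\lfloor(\xi_i+\vartheta)/\sigma_m\rfloor\bmod B$. Let $E_{m,i}$ indicate that this digit agrees at the two points. Put

$$r_{m,i}=(\xi_i+\vartheta)\bmod\sigma_m,\qquad\bar\xi_m=\xi-r_m,\qquad\delta_{m,i}=E_{m,i}\,\Delta r_{m,i}.$$

The digits at levels $0$ and $1$ vanish, and $\delta_0=\Delta\xi$. If $E_{m+1,i}=1$, then $\Delta r_{m+1,i}=\Delta r_{m,i}$. Also, $|y_j(r_m)|\le(d+1)\sigma_m$.

A *label of level $t$* is a string of $O(\log B)$ bits computed in depth $O(\log N)$ from $c$ and the digits up to level $t$. One label of level $m$ is $\kappa_{m,j}$, which encodes $y_j(\bar\xi_m)/\sigma_m$ clipped to $[-2(d+1),2(d+1)]$. It has at most $\Lambda$ values because $a_j\in F^{-1}\mathbb Z^d$.

**Harmless kernels.** A *separated product* is a kernel $u_+u_-'$ with $u_\pm\ge0$ and $u_+u_-=0$.

Fix $0\le m\le L$. Consider a kernel $\Gamma$ that equals $\Delta\varphi\Delta\chi$ on an event determined by labels of level at most $m+4$ at the two points, and is zero elsewhere. Here $\varphi,\chi$ are linear forms in $r_m$ or $r_{m+1}$ with coefficients in $F^{-2}\mathbb Z\cap[-2,2]$. We call $\Gamma$ *harmless* in either of two cases.

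- **(H1)** A fixed label of some level $t\in[m-1,m+2]$ differs at the two points throughout the event, and $\Gamma\ge-\lambda$ with $\lambda=\Lambda\sigma_t^2/B$.
- **(H2)** A fixed $c_j$ differs throughout the event. In this case $\Gamma\ge-\lambda$ with $\lambda=\Lambda\sigma_m^2$.

In case (H1), add $2\lambda\sum_\beta(\Delta\beta)^2$ to $\Gamma$, where $\beta$ ranges over the bits of the label. In case (H2), add $2\lambda\,\mathbb I[c_j\ne c_j']$. We claim that the result is a sum of $B^{O(1)}$ separated products.

Write $\varphi=\bar\varphi+\tilde\varphi$, where $\tilde\varphi$ is the same linear form evaluated at $r_{m+7}$, and do likewise for $\chi$. Partition the pairs of points into product sets according to the values of $\bar\varphi$, $\bar\chi$, and the labels involved. There are $B^{O(1)}$ such sets. Where the designated label or $c_j$ agrees, the sum vanishes.

On every other nonempty product set, the two sides are disjoint and the sum is at least $\lambda\ge\sigma_{m+3}^2$. The sum equals a constant plus four products $gh'$. One depends only on the first point, one depends only on the second, and the others are $-\tilde\varphi\tilde\chi'$ and $-\tilde\chi\tilde\varphi'$. Each is bounded by $\Lambda\sigma_m\sigma_{m+7}\le\lambda/64$, so we may rescale its factors to have magnitude at most $\sqrt\lambda/8$. With $\gamma=\sqrt\lambda/4$,

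$$\gamma^2+gh'=\tfrac12(\gamma+g)(\gamma+h')+\tfrac12(\gamma-g)(\gamma-h').\tag{5}$$

After four uses of (5), a constant of at least $\lambda/2$ remains. This proves the claim, and all nonzero values of the factors are at least $\sqrt\lambda/8$.

**Passing from one level to the next.** Let $Z_m=E_{m,0}E_{m+1,0}$ and $K_m=Z_mQ(\delta_m)$. Then $K_0=Q(\Delta\xi)$, and

$$K_m-K_{m+1}=(1-E_{m+2,0})K_m+Z_mE_{m+2,0}\big(Q(\delta_m)-Q(\delta_{m+1})\big)-(1-E_{m,0})K_{m+1}.\tag{6}$$

We show that (6) is a sum of at most $\Lambda$ harmless kernels. Each coordinate of its last term satisfies (H1) with $t=m$. In its middle term, coordinate $0$ cancels, and

$$\delta_{m,i}^2-\delta_{m+1,i}^2=E_{m,i}(1-E_{m+1,i})(\Delta r_{m,i})^2-(1-E_{m,i})E_{m+1,i}(\Delta r_{m+1,i})^2.$$

These two parts satisfy (H1) with $t=m+1$ and $t=m$, respectively.

For the first term of (6), put $z=\delta_{m,0}$. On the relevant event, the digits of $\xi_0$ agree at levels $m,m+1$ and differ at level $m+2$. Thus $|z|\le\sigma_{m+1}$, and the digits determine the sign of $z$. By symmetry, it suffices to treat $z>0$.

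Let $\eta=(d+1)\sigma_{m+4}$. Call $j$ *high* if $c_j=1$, or if $c_j=0$ and $y_j(\bar\xi_{m+4})\ge-\eta$. Call $j$ *low* if $c_j=-1$, or if $c_j=0$ and $y_j(\bar\xi_{m+4})\le\eta$. By condition 3, some $\mathcal A_l$ consists of indices that are high at the first point. By the same condition, some $j\in\mathcal A_l$ is low at the second point. Split the event according to the first such $l$ and the first such $j$. For fixed $(l,j)$, these choices are tested by labels of level $m+4$. On each part, use the identity

$$\begin{aligned}Q(\delta_m)={}&\sum_{i=1}^d(\delta_{m,i}-a_{ji}z)^2+(1-\|a_j\|^2)z^2\\&-2\sum_{i=1}^d(1-E_{m,i})\,a_{ji}\,z\,\Delta r_{m,i}+2z\,\Delta y_j(r_m).\end{aligned}\tag{7}$$

After splitting on $E_{m,i}$, the squares satisfy (H1) with $t=m+2$. The terms containing $1-E_{m,i}$ have magnitude at most $2\sigma_m\sigma_{m+1}$, so they satisfy (H1) with $t=m$. The final term has three cases.

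- If $c_j\ne c_j'$, it satisfies (H2).
- If $c_j=c_j'$ and $\kappa_{m,j}\ne\kappa_{m,j}'$, it satisfies (H1) with $t=m$.
- Otherwise $c_j=c_j'=0$, so $y_j(\xi)\ge-2\eta$ and $y_j(\xi')\le2\eta$. The first label is not clipped from below, and the second is not clipped from above. Since they agree, neither is clipped. Hence $\Delta y_j(r_m)=\Delta y_j(\xi)\ge-4\eta$. The term is at least $-\Lambda\sigma_{m+1}\sigma_{m+4}=-\Lambda\sigma_{m+2}^2/B$, which gives (H1) with $t=m+2$.

**The last level.** It remains to treat $K_L$. Let $j_0$ be the first index with $c_{j_0}^*=0$. By condition 2, it is a label of level $L-1$. Where $j_0\ne j_0'$, every coordinate of $K_L$ satisfies (H1) with $t=L-1$.

Where $j_0=j_0'=j$, apply (7) with $m=L$. Its final term vanishes when $\kappa_{L,j}$ agrees, because $y_j$ is zero at both points. All other terms in the second line are harmless as before. So is the $i$-th square on the event $E_{L,i}=0$.

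Each remaining term is a nonnegative multiple of $G(\Delta\theta)^2$. Here $\theta$ is $r_{L,0}$ or $r_{L,i}-a_{ji}r_{L,0}$, and $G$ indicates that $j_0=j_0'=j$ and that at most three specified digits agree.

Since $F$ divides $B^2$, we can add a constant so that $\theta\in[0,4\sigma_L]$ and $\theta$ is congruent modulo $\sigma_{L+2}$ to $\xi_0+\vartheta$ or $\xi_i-a_{ji}\xi_0+\vartheta$. Fold this interval repeatedly at its midpoint until it has length $\sigma_{L+2}$. A fold with argument $g$ contributes

$$(\Delta g)^2-(\Delta|g|)^2=4g^+(g^-)'+4g^-(g^+)',$$

and condition 4 gives $|g|\ge\sigma_{L+2}/(8M)$. After multiplication by $G$, this is a sum of $B^{O(1)}$ separated products.

Let $\psi_\theta$ be the fully folded value times $\mathbb I[j_0=j]$. The remainder is $(\Delta\psi_\theta)^2-(1-G)(\Delta\psi_\theta)^2$. Its negative part is supported where $j_0$ or one of the specified digits differs. On each corresponding product set, it consists of three products bounded by $2\sigma_{L+2}^2$. We absorb these by (5), exactly as in case (H1) with $t=L+1$.

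Summing over the levels gives

$$Q(\Delta\xi)+\sum_\beta\lambda_\beta(\Delta\beta)^2+\sum_jC_j\,\mathbb I[c_j\ne c_j']=\sum u_+u_-'+\|\Delta\psi\|^2.\tag{8}$$

There are at most $\Lambda$ bits $\beta$, and a bit of level $t$ has $\lambda_\beta\le\Lambda\sigma_t^2/B$. The designated labels below level $2$ are constant and can be omitted. Also, $C_j\le B^{O(1)}$ and $\|\psi\|\le\Lambda\sigma_{L+2}$.

**Removing the normalization.** Multiply (8) by $RR'$. With $Y=R\|\psi\|^2$, direct expansion gives

$$\begin{aligned}RR'Q(\Delta\xi)&=Q(\Delta w)-\tfrac\varepsilon2(\Delta R)^2,\\RR'(\Delta\beta)^2&=\big(\Delta(R(\beta-\tfrac12))\big)^2-\tfrac14(\Delta R)^2,\\RR'\|\Delta\psi\|^2&=\|\Delta(R\psi)\|^2-\Delta R\,\Delta Y.\end{aligned}$$

Move the multiples of $(\Delta R)^2$ to the right. Add $(\Delta Y)^2/(2\varepsilon)$ to both sides, which completes the square $\frac\varepsilon2(\Delta R-\Delta Y/\varepsilon)^2$.

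Let $R_j=\sqrt{C_j}R$. Choose $C\le B^{O(1)}$ so that $\sqrt C$ is a power of two that is at least $1$ and at least $2R_j$ for all $j$. Then

$$Css'-R_jR_j'=\tfrac12(\sqrt Cs-R_j)(\sqrt Cs'+R_j')+\tfrac12(\sqrt Cs+R_j)(\sqrt Cs'-R_j').$$

Thus, by adding separated products, we may raise the coefficient of $\mathbb I[c_j\ne c_j']$ to $Css'$. Now apply (2) and symmetrize in the two points. A separated product $u_+u_-'$ becomes $(\Delta\alpha)^2-(\Delta|\alpha|)^2$ with $\alpha=(u_+-u_-)/\sqrt8$. We obtain

$$\widetilde Q(\Delta v)+\|\Delta e\|^2=\|\Delta\alpha\|^2-\|\Delta|\alpha|\|^2+\|\Delta\Psi\|^2$$

for some $\Psi$. The entries of $e$ are $\sqrt{\lambda_\beta}R(\beta-\frac12)$ and $Y/\sqrt{2\varepsilon}$.

The same calculation applies when one point has $w=0$ and $R=s=0$. Polarizing the products $o_{jl}o_{jl'}$ gives $V_\pm$. Consequently, $(V_+v,e,|\alpha|)$ and $(V_-v,\alpha,\Psi)$ have the same Gram matrix, which proves (3). The lower bound on nonzero entries of $\alpha$ follows from the bounds on the factors and $R\ge1/\Lambda$.

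**Regularity.** Every entry of $e$ and $\alpha$ is evaluated in a constant number of stages. These stages use sums, products, divisions, square roots, comparisons, and conjunctions or disjunctions, on at most $\Lambda$ numbers of $\Lambda$ bits. Such operations have Boolean circuits of depth $O(\log N)$. For division and powering, this is the theorem of Beame et al. (1986). A square root on $[1/\Lambda,\Lambda]$ is given to the required precision by $\Lambda$ terms of a binomial series. We clip $Q(\tilde w)$ to this interval and clip the output to the magnitude bound of the entry.

By condition 4, the digits up to level $t$ are unchanged within distance $\min(1,\sigma_t)/\Lambda$ of a nearby pair. This gives the second requirement of Definition 7.

For the first requirement, suppose that an entry has magnitude at most $\lambda_1$ and uses digits up to level $t\ge2$. Suppose also that its gradient is at most $\lambda_2$ while those digits are fixed. Use the gradient bound for perturbations below $\sigma_t/\Lambda$ and the magnitude bound for larger ones. This shows that the entry is $\Lambda(\lambda_1/\sigma_t+\lambda_2+2^{-N})$-regular.

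An entry of $\alpha$ arising at level $m$ has $\lambda_1\le B^{O(1)}\sigma_m$, $t\le m+7$, and $\lambda_2\le B^{O(1)}$. For an entry of $e$ arising from a bit, both $\lambda_1/\sigma_t$ and $\lambda_2$ are at most $\Lambda B^{-1/2}$. For $Y$, both are at most $\Lambda\sigma_{L+2}$. ∎

### B.9 Proof of Lemma 7

We replace the functions of Lemma 6 by features. This proof uses $y$-coordinates throughout. All constructed features vanish where $s=0$.

**Reading binary digits.** Let $u=w/s$. Define its truncations coordinatewise by

$$u^t=2^{-t}\big(\lfloor2^t(u+\vartheta)\rfloor-\lfloor2^t\vartheta\rfloor\big),\qquad 0\le t\le T.$$

Then $\|u-u^t\|_y<2^{-t}$, and zero coordinates remain zero.

For a coordinate $w_i$, put $g_0=w_i+(\vartheta-2)s$ and $g_{l+1}=|g_l|-2^{-l}s$. These features have weight at most $\Lambda$. The signs of $g_0,\dots,g_{t+1}$ determine $u_i^t$ through prefix parities and addition, which take depth $O(\log N)$.

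By condition 5, each of these features has magnitude at least $\eta_t=2^{-t}s/(4M)$. The features $\min(g_l^\pm,\eta_t)$ therefore make their signs available at height $\eta_t$ with weight $\Lambda$. Multiples of $o$ do the same for $c$.

**Linearizing.** Let $I$ be the set of all coordinates except the $y_j$ with $c_j^*=0$. By condition 2, $I$ can be read from $u^T$ and $c$. Suppressing the argument $c$, define

$$J\varphi=s\varphi(u^T)+\sum_{i\in I}(w_i-su_i^T)\,2^T\big(\varphi(u^T+2^{-T}\mathbf e_i)-\varphi(u^T)\big).$$

The operator $J$ is linear, evaluates $\varphi$ only at nearby pairs, and reproduces the entries of $v$.

We claim that $J\varphi^*$ is a feature of weight at most $\Lambda\lambda$ whenever $\varphi$ is $\lambda$-regular. Write

$$s\varphi^*(u^T)=s\varphi^*(u^0)+\sum_{t=1}^T4M\eta_t\cdot2^t\big(\varphi^*(u^t)-\varphi^*(u^{t-1})\big).$$

The numbers $\varphi^*(u^0)$ and $2^t(\varphi^*(u^t)-\varphi^*(u^{t-1}))$ have magnitude at most $3\lambda$. Lemma 5 gives weight $\Lambda\lambda$ for every term.

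The same argument gives weight $\Lambda$ for $w_i-su_i^T$, whose magnitude is at most $4M\eta_T$. Its coefficient in $J\varphi^*$ has magnitude at most $2\lambda$. Another use of Lemma 5 proves the claim.

Put $\tilde e=Je^*$ and $\tilde\alpha=J\alpha^*$. We have $B^{O(1)}2^{-T}\ll\sigma_{L+7}$. Hence each entry of $\alpha^*$ either vanishes at all points used by $J$, or has the same sign at all of them as the corresponding entry of $\tilde\alpha$. In particular, $|\tilde\alpha|=J|\alpha^*|$.

**The residual.** Shrink and round $U$ to a dyadic contraction $U^*$ with $\|U^*-U\|\le2^{-T-N}$. The function

$$\varrho=U^*(V_+v,e^*,|\alpha^*|)-(V_-v,\alpha^*)$$

is computed exactly, at the points used by $J$, by a Boolean circuit of depth $O(\log B)$. By (3), its magnitude there is at most $B^{O(1)}2^{-T-N}$. Lemma 5, used at height $\eta_T$, shows that the entries of $J\varrho$ are features of weight $B^{O(1)}2^{-N}$. By linearity,

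$$U^*(V_+v,\tilde e,|\tilde\alpha|)=(V_-v,\tilde\alpha)+J\varrho\quad\text{on }\Omega.$$

The squared distance lost by the contraction $U^*$ has the form $\|\Delta\psi\|^2$. Expanding the right side therefore gives

$$\widetilde Q(\Delta v)\succeq-\|\Delta\tilde e\|^2+2\,\Delta(V_-v,\tilde\alpha)\cdot\Delta J\varrho.$$

By Lemma 3(b), the right side is $\succeq-(\Lambda/B+B^{O(1)}2^{-N})\|\Delta x\|^2$. ∎

### B.10 Proof of Lemma 8

Let $\xi=(x,P(x))$ and $y_j=y_j(\xi)$. These are features of weight at most $\Lambda$, and $\max_i\min_{j\in\mathcal A_i}y_j=0$.

**Normal directions.** We also write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. The vectors $n_j=(a_j,1)$ satisfy $Q(n_j,\cdot)=y_j(\cdot)$.

For nonempty $S\subseteq[k]$, let $G_S=(a_j\cdot a_l-1)_{j,l\in S}$. The Gram matrix of the $a_j$ has all eigenvalues at least $\varepsilon^2$. By interlacing, so does $G_S$, apart from its smallest eigenvalue. That eigenvalue is at most a diagonal entry, and hence at most $-\varepsilon$. Thus $\|G_S^{-1}\|\le\varepsilon^{-2}$.

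Rational matrix inversion takes polynomial time. A Boolean circuit of some depth $D\le\Lambda$ therefore computes from $S$ both a dyadic matrix $H_S$ with $\|H_S-G_S^{-1}\|\le2^{-N}$ and the matrix $\mathrm{Id}-G_SH_S$. We pad these matrices with zeros outside $S$.

**Separating scales.** Put $\rho=2^{-D-N}$ and $M_1=2k^2/\varepsilon$. Choose $\tau\in\{\rho,\rho^2,\dots,\rho^{M_1}\}$. For now, restrict to inputs for which no ratio $|y_j|/|y_l|$ with $y_l\ne0$ lies in $(\rho\tau,\tau)$. Starting from $S_0=[k]$, define

$$s_r=\max_{j\in S_r}|y_j|,\qquad\eta_r=\tau s_{r-1},\qquad S_r=\{j:|y_j|\le\rho\eta_r\}.$$

These sets decrease and contain every index with $y_j=0$, so they are nonempty. If $j\notin S_r$, then $|y_j|\ge\eta_r$. Each step with $s_{r-1}>0$ removes an index, so $s_k=0$.

Let $c_j^r=0$ for $j\in S_r$, and $c_j^r=\operatorname{sign}y_j$ otherwise. For $r\ge1$,

$$\tfrac12\eta_r\,\mathbb I[c_j^r=\pm1]=\min\big(\tfrac12\eta_r,(\pm y_j-\tfrac12\eta_r)^+\big),\qquad y_j^\pm\,\mathbb I[j\in S_r]=\min\big(y_j^\pm,(\eta_r-|y_j|)^+\big).$$

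It follows that $\omega(s_r)\le\Lambda+2k\tau\,\omega(s_{r-1})$. Since $2k\tau\le1/2$, all these features have weight at most $\Lambda$, uniformly in $r$. In particular, $c^r$ is available at height $\eta_r/2$.

Write $y_{S_r}=(y_j\mathbb I[j\in S_r])_j$. For $r\ge1$, put

$$\nu^r=H_{S_r}y_{S_r},\qquad\mu^r=(\mathrm{Id}-G_{S_r}H_{S_r})y_{S_r},\qquad\zeta_r=\sum_j\big(\nu_j^rn_j+\mu_j^r\,\mathbf e_{k+j}/\varepsilon\big).$$

The entries of $y_{S_r}$ have magnitude at most $\rho\eta_r$. By Lemma 5, the entries of $\nu^r$ have weight at most $\Lambda$, and those of $\mu^r$ have weight at most $\Lambda2^{-N}$. Define $\zeta_0$ in the same way, using the exact inverse $G_{[k]}^{-1}$. For all $r\ge0$,

$$y_j(\zeta_r)=y_j\quad(j\in S_r),\qquad\|\zeta_r\|\le\Lambda s_r.$$

**Telescoping.** The vector $\xi-\zeta_0$ lies in the fixed subspace on which all $y_j$ vanish. The form $Q$ is positive definite there, and that subspace is $Q$-orthogonal to every $n_j$. Hence $Q(\Delta\xi)\succeq Q(\Delta\zeta_0)$.

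For $r\ge1$, let $w_r=\zeta_{r-1}-\zeta_r$. Then

$$Q(\Delta\zeta_{r-1})=Q(\Delta w_r)+Q(\Delta\zeta_r)+2\sum_j\Delta y_j(w_r)\Delta\nu_j^r+\frac2\varepsilon\sum_j\Delta(w_r)_{k+j}\,\Delta\mu_j^r.$$

Lemma 3(b) applies to the last sum. In the preceding sum, $y_j(w_r)$ vanishes when $j\in S_r$. Moreover, $|\nu_j^r|$ is bounded by the feature $\Lambda\rho\eta_r\mathbb I[j\in S_r]$, whose weight is at most $\Lambda\rho$. Thus Lemma 3(c) applies. Since $\zeta_k=0$,

$$Q(\Delta\xi)\succeq\sum_{r=1}^kQ(\Delta w_r)-\Lambda2^{-N}\|\Delta x\|^2.\tag{9}$$

**Applying Lemma 7.** Choose $\Lambda_1\le\Lambda$ so that $\|w_r\|_y\le\Lambda_1s_{r-1}$ always holds. Choose an integer $L$ with $N\le L\le\Lambda$ and $2^{-L}\le\rho^{M_1}/(2\Lambda_1)$. For a fixed $r$, take

$$w=w_r,\qquad s=\Lambda_1s_{r-1},\qquad c=c^{r-1}.$$

If $s=0$, then $w=0$. Suppose that $s>0$. For $j\in S_{r-1}\setminus S_r$, we have $|y_j(\zeta_r)|\le\Lambda\rho\eta_r\le|y_j|/2$. Hence $y_j(w_r)$ has the sign of $y_j$ and magnitude at least $|y_j|/2$. This gives conditions 1 and 2 of Definition 6 for $(w/s,c)$, and it shows that $c^*=c^r$.

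The vector $c^r$ is obtained from $y$ by applying one nondecreasing function, which fixes zero, to every entry. Such a function commutes with maxima and minima, so condition 3 also holds.

Let $\vartheta\in\{1+i/M:0\le i<M\}$. Define $\Omega_{\tau,\vartheta}$ as the set of inputs that satisfy the restriction on ratios and also satisfy conditions 4 and 5 for every $r$ with $s_{r-1}>0$. This set contains zero.

For $r=1$, each $o_{jl}$ is $s$ or $0$, and the right side of (2) vanishes. For $r>1$,

$$o_{jl}=\min\big(s,\tfrac12\eta_{r-1}\mathbb I[c_j=l]\big)\le\Lambda_1\rho\,\eta_{r-1}\mathbb I[c_j=l].$$

Thus $o_{jl}$ has weight at most $\Lambda$, and Lemma 3(c) gives $\Delta o_{jl}\Delta o_{jl'}\succeq-\Lambda\rho\|\Delta x\|^2$ for $l\ne l'$. Together with Lemma 7, this yields

$$Q(\Delta w_r)\succeq-\big(\Lambda/B+B^{O(1)}2^{-N}\big)\|\Delta x\|^2.$$

Substituting into (9) gives $Q(\Delta\xi)\succeq-\varepsilon\|\Delta x\|^2$ on $\Omega_{\tau,\vartheta}$. This is the required relation, since $Q(\Delta\xi)=\|\Delta x\|^2-(\Delta P)^2$.

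**Covering every input.** Fix $x$. The intervals $(\rho\tau,\tau)$ are disjoint, so at most $k^2=\varepsilon M_1/2$ choices of $\tau$ fail.

For any other $\tau$, conditions 4 and 5 consist of at most $\Lambda$ genericity requirements. Their number does not depend on $M$, and the numbers being tested do not depend on $\vartheta$. Each requirement is at a scale $2^{-t}$ with $t\ge0$.

Because $M$ is odd, the $M$ values of $2^t(u+\vartheta)$ are equally spaced modulo one for every $u$. Each requirement therefore excludes at most one shift. Choose an odd $M\le\Lambda$ that is at least $2/\varepsilon$ times the bound on the number of requirements. Then $x$ lies in at least a $1-\varepsilon$ fraction of the $M_1M$ sets. ∎
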